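# Stability of the Särkkä–Nummenmaa Variational Bayes Filter without Covariance Bounds: A Necessary and Sufficient Condition for Detectable Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stability of the *variational Bayes* (VB) adaptive Kalman filter of Särkkä and Nummenmaa, which estimates one noise variance per sensor, when no bounds are imposed on the estimates. The system is linear, time-invariant and detectable, with Gaussian noises of positive definite covariances. The filter may use any positive definite nominal process covariance, any forgetting factor in $(0,1)$ and any fixed number of VB iterations. It is proved that the estimation error is always bounded in probability. If the state matrix has no eigenvalue outside the unit circle, every moment of the error is bounded, whatever the true covariances. Otherwise, the mean square error grows exponentially for some measurement covariance, even when the process covariance is known exactly. Finally, for scalar systems with a pole outside the unit circle and large enough noise, mean-square instability is proved for the conventional VB filter and for the VB moving horizon filter without its measurement covariance constraint.

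## 1. Introduction

The Kalman filter (KF) requires the process and measurement noise covariances (Kalman, 1960), which applications rarely supply. A widely used remedy is the VB adaptive filter of Särkkä and Nummenmaa (2009), which estimates the measurement variances from its own residuals. The idea was later extended to full covariance matrices (Särkkä & Hartikainen, 2013), to the predicted error covariance in the *conventional VB filter* (Huang et al., 2018), and to sliding windows (Huang et al., 2020).

All these filters contain a dangerous feedback loop. A large error produces large residuals, the residuals are attributed to measurement noise, and the gain falls just when it is needed.

Existing guarantees break the loop by confining the covariance estimates. Mbalawata et al. (2015) enforce upper and lower bounds and show that the filter mean and covariance are bounded for bounded data. The closest work is that of Dong, Battistelli, Chisci and Cai (2021). They note the lack of stability proofs for earlier VB filters and design a VB *moving horizon estimation* (MHE) filter whose covariance estimates lie in prescribed bounded sets. Mean-square stability then follows from the theory of the KF with bounded covariances. Recent analyses concern the inner iteration and the variance recursion (Li et al., 2026), or the internal covariance of a related robust filter (Reimann & Reich, 2026). To our knowledge, it has remained unknown whether the unconstrained loop is stable.

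In this work the question is answered for the filter of Särkkä and Nummenmaa. Consider a detectable time-invariant system with nondegenerate Gaussian noises and any tuning allowed by Assumption A3 below. Let $\varrho(A)$ be the spectral radius of the state matrix.

- If $\varrho(A)\le1$, all moments of the error are bounded. Jordan blocks, redundant or correlated sensors and arbitrarily large covariance mismatch are allowed.
- If $\varrho(A)>1$, moments of small order are bounded and moments of large order diverge. For some measurement covariance the second moment diverges, even with the exact process covariance.

The positive result cannot follow from a worst-case bound, because bounded disturbances can make the filter diverge (Remark 1). The proof conditions on a long loss of track and extracts a stationary limit in which some variance estimates are infinite. Duality shows that such a limit requires a persistent bias in the noise, and a sign symmetry of the VB update rules the bias out.

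Several tools are borrowed. The entropy argument comes from the weak convergence approach to large deviations (Dupuis & Ellis, 1997). Sending some coordinates to infinity is in the spirit of induced chains (Fayolle et al., 1995). Estimation–control duality, Riccati contraction (cf. Bougerol, 1993) and the correlation formula for an Ising chain are classical.

Section 2 states the problem, Section 3 gives pathwise bounds, and Section 4 bounds the recovery time. Section 5 contains the stability theorems. Section 6 treats two other VB filters, and Section 7 concludes.

## 2. Problem formulation and preliminaries

The system is
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The row $C_i$ of $C$ is called sensor $i$. A prime denotes transposition, $\operatorname{dg}$ keeps the diagonal of a matrix, and the entries of a diagonal matrix carry a single index.

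**A1.** $(A,C)$ is detectable.

**A2.** The vectors $\xi_t=(w_t,v_t)$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma=\operatorname{diag}(Q,R)>0$. The state $x_0$ is Gaussian and independent of them.

The true covariances $Q,R$ are unknown and need not be diagonal.

### 2.1 The variational Bayes adaptive filter

**A3.** The tuning consists of a nominal covariance $Q_0>0$, a forgetting factor $\rho\in(0,1)$, an integer $N\ge1$, and deterministic initial values $\hat x_0$, $P_0\ge0$, $\alpha_0>0$ and diagonal $\hat R_0>0$.

The inverse-gamma factors of the filter have shape $\alpha_t=\rho\alpha_{t-1}+1/2$ and scales $\alpha_t\hat R_{t,i}$. Put $\gamma_t=1/(2\alpha_t)$. For $t\ge1$ these numbers lie in a compact subset of $(0,1)$, and they converge to $\gamma=1-\rho$. The prediction is
$$\tilde x_t=A\hat x_{t-1},\quad \tilde P_t=AP_{t-1}A'+Q_0,\quad \nu_t=y_t-C\tilde x_t,\quad H_t=C\tilde P_tC'. \tag{2}$$
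The VB iteration starts from $G_t^{(0)}=(1-\gamma_t)\hat R_{t-1}$ and reads
$$\begin{aligned}G_t^{(l+1)}&=(1-\gamma_t)\hat R_{t-1}+\gamma_t\operatorname{dg}B_t(G_t^{(l)}),\\ B_t(G)&=G(H_t+G)^{-1}\nu_t\nu_t'(H_t+G)^{-1}G+G-G(H_t+G)^{-1}G.\end{aligned} \tag{3}$$
With $G_t=G_t^{(N-1)}$, $S_t=H_t+G_t$ and $K_t=\tilde P_tC'S_t^{-1}$, the outputs are
$$\hat x_t=\tilde x_t+K_t\nu_t,\qquad P_t=\tilde P_t-K_tS_tK_t',\qquad \hat R_t=G_t^{(N)}. \tag{4}$$

Write $e_t=x_t-\hat x_t$, $\tilde e_t=x_t-\tilde x_t$ and $\varepsilon_t=y_t-C\hat x_t$. The last iteration is then
$$\hat R_{t,i}=(1-\gamma_t)\hat R_{t-1,i}+\gamma_t(\varepsilon_{t,i}^2+C_iP_tC_i'). \tag{5}$$
Every iterate is at least $(1-\gamma_t)\hat R_{t-1}$. If $\nu_t=0$, then $B_t(G)\le G$, so that
$$G_t^{(l)}\le(1-\gamma_t^{l+1})\hat R_{t-1}. \tag{6}$$

For fixed data, $\tilde P_t$, $P_t$ and $K_t$ are those of the optimal filter for the model with noise covariances $Q_0$ and $G_t$. This is called the *frozen model*.

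The triple $(\tilde e_t,\tilde P_t,\hat R_{t-1})$ is a Markov chain driven by $\xi_t$. Its size is measured by
$$U_t=1+|\tilde e_t|^2+\operatorname{tr}\tilde P_t+\operatorname{tr}\hat R_{t-1}.$$
In Sections 3 and 4 the chain is started at any time $s\ge1$, from any value with $\tilde P_s\ge Q_0$ and diagonal $\hat R_{s-1}>0$. The letter $c$ denotes positive constants that depend neither on time nor on this value.

## 3. Pathwise bounds for the adaptive filter

The results of this section hold for every noise sequence, with constants independent of $Q$ and $R$. The first is due to Stewart (1989) and Todd (1990). It replaces a lower bound on the variance estimates.

**Lemma 1.** *There is $c$ such that $|DC\psi|\le c|C'DC\psi|$ for all diagonal $D>0$ and all $\psi$.*

**Proof.** Consider the closed cone of vectors $h$ each of whose entries is zero or has the sign of the corresponding entry of $C\psi$. It contains $DC\psi$. A nonzero $h$ in the cone satisfies $h'C\psi>0$, so $C'h\ne0$. By compactness, $|h|\le c|C'h|$ on the cone. There are finitely many such cones. $\square$

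Define $z_t=\nu_t'(I+S_t)^{-1}\nu_t$. For any $a$, the vector $g=K_t'a=G_t^{-1}CP_ta$ satisfies $|g|^2\le c|C'g|^2\le c\,g'S_tg$. The Cauchy–Schwarz inequality therefore gives
$$|a'K_t\nu_t|^2\le c\,z_t\,a'(\tilde P_t-P_t)a. \tag{7}$$

**Lemma 2.** *Given vectors $g_s,\dots,g_T$ and $p_{T+1}$, define backwards*
$$h_t=g_t-K_t'A'p_{t+1},\qquad p_t=A'p_{t+1}+C'h_t. \tag{8}$$
*Then, with sums over $s\le t\le T$,*
$$\sum g_t'\nu_t+p_{T+1}'\tilde e_{T+1}=p_s'\tilde e_s+\sum(p_{t+1}'w_t+h_t'v_t), \tag{9}$$
$$|p_s|^2+\sum\big(|p_{t+1}|^2+h_t'(I+G_t)h_t\big)\le c\Big(\sum g_t'(I+S_t)g_t+p_{T+1}'\tilde P_{T+1}p_{T+1}\Big). \tag{10}$$

**Proof.** Since $\tilde e_{t+1}=A\tilde e_t-AK_t\nu_t+w_t$ and $\nu_t=C\tilde e_t+v_t$,
$$g_t'\nu_t+p_{t+1}'\tilde e_{t+1}=p_t'\tilde e_t+p_{t+1}'w_t+h_t'v_t.$$
Summing gives (9). Completing the square gives
$$g_t'S_tg_t+p_{t+1}'\tilde P_{t+1}p_{t+1}=p_t'\tilde P_tp_t+p_{t+1}'Q_0p_{t+1}+h_t'G_th_t.$$
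The sum of these identities bounds all terms in (10) except $|h_t|^2$. Finally, $h_t-g_t=-G_t^{-1}CP_tA'p_{t+1}$, so Lemma 1 and (8) yield $|h_t|\le c(|g_t|+|p_t|+|p_{t+1}|)$. $\square$

**Lemma 3.** *Let $W=U_s+\sum_{t=s}^{s+L-1}|\xi_t|^2$ and $a_L=\sum_{l=0}^L\|A^l\|^2$. Then*
$$\sum_{t=s}^{s+L-1}z_t\le cW,\qquad U_{s+L}\le c\,a_LU_sW. \tag{11}$$

**Proof.** For the first bound, use Lemma 2 with $g_t=(I+S_t)^{-1}\nu_t$ and $p_{T+1}=0$, and apply Cauchy–Schwarz to (9). The choice $g_t=0$, $p_{T+1}=\tilde e_{T+1}$ gives in the same way $|\tilde e_t|^2\le c\|\tilde P_t\|W$ for $s\le t\le s+L$.

On this interval $\|\tilde P_t\|\le c\,a_LU_s$, because $P_t\le\tilde P_t$. By (7), $\varepsilon_t=C\tilde e_t+v_t-CK_t\nu_t$ then satisfies $|\varepsilon_t|^2\le c\,a_LU_sW$ for $t<s+L$. The convex combination (5) gives the same bound for $\hat R_t$. $\square$

The next result shows that each variance estimate controls the part of the error observable from its sensor. Let $O_i$ be the orthogonal projector onto $\mathcal V_i=\operatorname{span}\{(C_iA^l)':l\ge0\}$, and put
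$$r_{t,i}=1+\hat R_{t-1,i},\qquad Z_t=\sum_{u=t-n}^t(1+z_u+|\xi_u|^2).$$

**Lemma 4.** *For $t\ge s+2n$ and every $i$,*
$$\|O_i\tilde P_tO_i\|\le c\,r_{t,i},\qquad |O_i\tilde e_t|^2\le c\,r_{t,i}Z_t,\qquad c^{-1}\le\frac{r_{t+1,i}}{r_{t,i}}\le cZ_t. \tag{12}$$

**Proof.** Let $a\in\mathcal V_i$ be a unit vector. Then $a'A^n$ is a combination of $C_i,\dots,C_iA^{n-1}$. Hence every solution of $\chi_{u+1}=A\chi_u+d_u$ satisfies
$$a'\chi_t=\sum_{l=1}^n(\beta_lC_i\chi_{t-l}+b_l'd_{t-l}), \tag{13}$$
with bounded coefficients $\beta_l\in\mathbb R$ and $b_l\in\mathcal V_i$. By (5), for $t-n\le u<t$,
$$r_{u,i}+\varepsilon_{u,i}^2+C_iP_uC_i'\le c\,r_{t,i}.$$
In the frozen model, the predictor $\sum_l\beta_lC_i\hat x_{t-l}$ of $a'x_t$ therefore has mean square error at most $c\,r_{t,i}$. This proves the first bound, already for $t\ge s+n$.

For the second, apply (13) to $\chi=\tilde e$. Here $d_u=w_u-AK_u\nu_u$ and $C_i\tilde e_u=\varepsilon_{u,i}-v_{u,i}+C_iK_u\nu_u$. The terms containing $K_u\nu_u$ are controlled by (7) and the first bound. The third bound follows from (5), (7) and the first two. $\square$

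## 4. Recovery from large errors

The central result is that long excursions are exponentially unlikely, whatever the eigenvalues of $A$.

**Proposition 1.** *Let A2–A3 hold and let $(A,C)$ be observable. There is an integer $k$ such that, for all $s$ and $L$ and every starting value with $U_s\le L/k$,*
$$\mathbb P(U_t>k\text{ for all }s<t\le s+L)\le e^{-L/k}. \tag{14}$$

**Proof.** Suppose that for every $k$ there are $s$, $L$ and a starting value that violate (14). Note that $L\ge k$.

One consequence of Poincaré recurrence will be used twice: for a stationary sequence with values in $[0,1)$, the product of $\ell$ consecutive terms tends to zero in probability as $\ell\to\infty$.

*Step 1: a stationary limit.* Let $\mathbb P_k$ be the noise law conditioned on the event in (14). Let $\theta$ be an independent uniform time in $[s,s+L-1]$. The relative entropy of $\mathbb P_k$ with respect to the original law is less than $L/k$. By the chain rule, the law of $\xi_\theta$ given $\theta$ and the earlier noise has mean relative entropy at most $1/k$ with respect to $\mathcal N(0,\Sigma)$.

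By Pinsker's inequality, $\xi_\theta$ is asymptotically $\mathcal N(0,\Sigma)$ and independent of the past. Moreover,
$$\mathbb E_kf(\xi_\theta)\le 1/k+\log\mathbb E e^{f(\xi)},\qquad \xi\sim\mathcal N(0,\Sigma).$$
Take $f(\xi)=\delta|\xi|^2\mathbf 1\{|\xi|>M\}$ with small $\delta$. It follows that $|\xi_\theta|^2$ is uniformly integrable in $k$. By (11), $\mathbb E_kz_\theta\le c$.

Measure time from $\theta$ and consider the sequences
$$r_{t,i}\in[1,\infty],\quad \frac{O_i\tilde e_t}{\sqrt{r_{t,i}}},\quad \frac{O_i\tilde P_tO_j}{\sqrt{r_{t,i}r_{t,j}}};\qquad \xi_t,\quad z_t,\quad \gamma_t,\quad \frac{r_{t+1,i}}{r_{t,i}}. \tag{15}$$
Any fixed window around $\theta$ lies in $[s+2n,s+L-1]$ with probability tending to one. So (15) is tight by Lemma 4, and a subsequence converges in law to a stationary process indexed by $\mathbb Z$. By Skorokhod representation, the convergence may be taken almost sure. Limits keep the same symbols. In the limit, $\xi_t$ is $\mathcal N(0,\Sigma)$ and independent of the past, which comprises the earlier noise and the first three groups in (15) up to time $t$.

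The ratios in (15) have finite positive limits, so the random set
$$\mathcal J=\{j:r_{t,j}=\infty\}$$
does not depend on $t$. Call its sensors *lost*, and let $\mathcal I$ be its complement. Let $O$ be the orthogonal projector onto $\sum_{i\in\mathcal I}\mathcal V_i$. Then $OA=OAO$ and $C_{\mathcal I}=C_{\mathcal I}O$, and the limits
$$\bar e_t=\lim O\tilde e_t,\qquad \bar P_t=\lim O\tilde P_tO$$
are finite. If $\mathcal J$ were empty, observability would give $O=I$, and $U_0$ would have a finite limit. This contradicts $U_0>k$. Hence $\mathcal J\ne\emptyset$ almost surely.

*Step 2: the VB iteration passes to the limit.* For each linearly dependent set of sensors, fix $a\ne0$ supported on that set with $a'C=0$. By (5),
$$|a'v_{t-1}|^2=|a'\varepsilon_{t-1}|^2\le c\sum_{i:a_i\ne0}\hat R_{t-1,i}.$$
In the limit the left side is almost surely positive. So the sensors with $\hat R_{t-1,i}=0$ are linearly independent, and
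$$C_{\mathcal I}Q_0C_{\mathcal I}'+\hat R_{t-1,\mathcal I}>0. \tag{16}$$

Let $\Delta_t=\operatorname{diag}(r_{t,i}^{-1/2})$, and write $\nu_t^\circ=\Delta_t\nu_t$, $H_t^\circ=\Delta_tH_t\Delta_t$, and similarly for the other matrices in (3). These scaled quantities obey the same iteration (3). Its inputs converge, and the scaled $\hat R_{t-1}$ tends to the identity on $\mathcal J$. By (16), all matrices inverted in (3) have positive definite limits.

Thus all scaled iterates converge, as does $S_t^\circ$. In particular, $G_{t,\mathcal I}$ has a finite limit, while $G_{t,j}\to\infty$ for $j\in\mathcal J$.

*Step 3: the lost sensors decouple.* We claim that
$$X_{t,j}:=\lim O\tilde P_tC_j'/\sqrt{r_{t,j}}=0,\qquad j\in\mathcal J. \tag{17}$$
This is trivial if $O=0$. Otherwise put $\bar Q=OQ_0O$. Let $\mathscr R_u$ be the predicted-covariance Riccati map on the range of $O$ for $(OA,C_{\mathcal I})$, with covariances $\bar Q$ and $G_{u,\mathcal I}$. Deleting sensors increases the covariance, so $\bar P_{u+1}\le\mathscr R_u(\bar P_u)$. Define $Y_{t-\ell}=\bar Q$ and $Y_{u+1}=\mathscr R_u(Y_u)$.

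Before the limit, restart the full frozen Riccati recursion from $Q_0$ at time $t-\ell$. Its solution $\check P_u$ satisfies $\check P_u\le\tilde P_u$ and is bounded for fixed $\ell$. The lost sensors therefore have a vanishing effect on it, and $O\check P_uO\to Y_u$. Thus $Y_u\le\bar P_u$. Applying the monotone measurement update of sensor $j$ to $\check P_t\le\tilde P_t$ gives in the limit
$$Y_t\le\bar P_t-X_{t,j}X_{t,j}'/S^\circ_{t,jj}. \tag{18}$$

For $\delta\ge0$, using the gain that is optimal for $Y$ shows that
$$\mathscr R_u((1+\delta)Y)\le(1+\delta)\mathscr R_u(Y)-\delta\bar Q.$$
With $q=\lambda_{\min}(Q_0)$, we also have $\bar Q\ge qY_u/\|\bar P_u\|$. Induction now gives $\bar P_t\le(1+\delta_\ell)Y_t$, where
$$\delta_\ell=\frac{\|\bar P_{t-\ell}\|}{q}\prod_{u=t-\ell+1}^t\Big(1-\frac q{\|\bar P_u\|}\Big).$$
By stationarity, $\delta_\ell\to0$ in probability. Together with (18), this proves (17).

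It follows that $H_t^\circ$ is block diagonal in the limit, so (3) splits into separate iterations on $\mathcal I$ and $\mathcal J$. Further,
$$OK_t\nu_t\to\bar P_tC_{\mathcal I}'(C_{\mathcal I}\bar P_tC_{\mathcal I}'+G_{t,\mathcal I})^{-1}\nu_{t,\mathcal I},$$
and the covariance update converges in the same way. Hence $(\bar e_t,\bar P_t,\hat R_{t-1,\mathcal I})$ obeys the VB filter equations for $(OA,C_{\mathcal I})$, with $\gamma_t=\gamma$.

*Step 4: the lost sensors have nonzero scaled innovations.* For $M>0$ put
$$f_M(t)=\sum_i\log\frac{M+r_{t+1,i}}{M+r_{t,i}}.$$
By (12), $|f_M(t)|\le c+c\log Z_t$, which gives uniform integrability. In the original time, the sum of $f_M$ over $[s+2n,s+L-1]$ telescopes and is at least $-m\log(M+U_{s+2n})$. By (11) and Jensen's inequality, this lower bound has expectation $-O(\log L)$. Therefore $\mathbb Ef_M(0)\ge0$ in the limit. Letting $M\to\infty$, dominated convergence gives
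$$\mathbb E\sum_{j\in\mathcal J}\log\big(\lim r_{1,j}/r_{0,j}\big)\ge0.$$
If $\nu^\circ_{0,\mathcal J}=0$ almost surely, then (6), applied to the block $\mathcal J$, bounds each ratio by $1-\gamma^{N+1}$. This is impossible, since $\mathcal J\neq\emptyset$. Thus
$$\mathbb P(\nu^\circ_{0,\mathcal J}\ne0)>0. \tag{19}$$

*Step 5: the noise must be biased along a subspace of bounded dimension.* Choose $M_k\to\infty$ so slowly that $\mathbb P_k(r_{0,j}>M_k)\to\mathbb P(j\in\mathcal J)$ for every $j$. The corresponding indicators then converge in probability. Apply Lemma 2 on $[s,s+L-1]$ with zero terminal vector and
$$g_{t,j}=\operatorname{sign}(\nu_{t,j})(1+S_{t,jj})^{-1/2}\,\mathbf 1\{r_{t,j}>M_k\}.$$
Since $g_t'(I+S_t)g_t\le m^2$, the left side of (10) is at most $cL$. We may therefore add $p_t,h_t$ to (15) and pass to a further subsequence. Their limits are stationary and square integrable. Also $h_{t,\mathcal J}=0$, because $h_t'G_th_t$ has bounded mean.

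Divide (9) by $L$ and take expectations. The boundary term is $O(k^{-1/2})$, and the products on the right are uniformly integrable. On the left, use Fatou's lemma and (19). This gives
$$\eta:=\mathbb E(p_1'w_0+h_0'v_0)>0. \tag{20}$$

Before the limit, the vectors $\psi_t=P_tA'p_{t+1}=\tilde P_t(p_t-C'g_t)$ satisfy
$$G_t(h_t-g_t)=-C\psi_t,\qquad \psi_t=A\psi_{t-1}+Q_0p_t-\tilde P_tC'g_t.$$
Here $g_t\to0$, and $O\tilde P_tC'g_t\to0$ by (17). Fix $\ell$. The vector $(C_{\mathcal I}A^{t-1}\psi_1)_{t=1}^\ell$ therefore converges, and its limit has the same form for some $\psi_1$. So the limit vector $(p_{t+1},h_t)_{t=1}^\ell$ belongs to the space $\mathcal H_\ell$ of sequences which, for some $\psi_1,\dots,\psi_\ell$, satisfy
$$\begin{aligned}&h_{t,\mathcal J}=0,\qquad G_{t,\mathcal I}h_{t,\mathcal I}=-C_{\mathcal I}\psi_t&&(1\le t\le\ell),\\ &p_t=A'p_{t+1}+C'h_t,\qquad \psi_t=A\psi_{t-1}+Q_0p_t&&(2\le t\le\ell).\end{aligned}$$
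Defining $p_1$ and $\psi_{\ell+1}$ by the same recursions, we obtain
$$p_{t+1}'\psi_{t+1}-p_t'\psi_t=p_{t+1}'Q_0p_{t+1}+h_{t,\mathcal I}'G_{t,\mathcal I}h_{t,\mathcal I}.$$
Suppose that $\psi_1$, $p_{\ell+1}$ and $h_1$ vanish. Summing shows that all $p_t$ and $G_{t,\mathcal I}h_{t,\mathcal I}$ vanish. Then $C'h_t=0$, and $h_t=0$ by (16). Hence $\dim\mathcal H_\ell\le2n+m$.

Let $\Pi$ be the orthogonal projector onto $\mathcal H_\ell$. It depends only on $\mathcal I$ and the matrices $G_{t,\mathcal I}$. By (20), stationarity and Cauchy–Schwarz,
$$\mathbb E|\Pi\xi_{1:\ell}|^2\ge\eta^2\ell/c. \tag{21}$$

*Step 6: sign symmetry excludes the bias.* Work in the limit and condition on $\mathcal F=\sigma(\mathcal I,\bar e_1,\bar P_1,\hat R_{0,\mathcal I})$. Put
$$F=\begin{bmatrix}A\\ C\end{bmatrix},\qquad \zeta_t=\xi_t+F\bar e_t.$$
Given the past, $\zeta_t$ is $\mathcal N(F\bar e_t,\Sigma)$. The innovation $\nu_{t,\mathcal I}$ is a subvector of $\zeta_t$, and (3) is even in the innovation. By Step 3, $\bar e_{t+1}=D_t\zeta_t$, where the matrices $D_t$ and $G_{t,\mathcal I}$ are functions of $\mathcal F$ and of $\zeta_u\zeta_u'$, $1\le u\le t$.

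Write $\zeta_t=\sigma_t\zeta_t^+$, with $\sigma_t=\pm1$ and the first entry of $\zeta_t^+$ positive. Put $\sigma_0=1$, and let $\mathcal G$ be generated by $\mathcal F$ and $\zeta_1^+,\dots,\zeta_\ell^+$. Then $\Pi$ and $\bar e_t^+:=\sigma_{t-1}\bar e_t$ are $\mathcal G$-measurable. Multiplying the Gaussian transition densities shows that, given $\mathcal G$, the law of the signs is proportional to
$$\exp\Big(\sum_{t=1}^\ell\beta_t\sigma_{t-1}\sigma_t\Big),\qquad \beta_t=(\zeta_t^+)'\Sigma^{-1}F\bar e_t^+.$$
This is an Ising chain. Its bonds $b_t=\sigma_{t-1}\sigma_t$ are conditionally independent, with means $\tanh\beta_t$. The sequence $|\beta_t|=|\zeta_t'\Sigma^{-1}F\bar e_t|$ is stationary and finite.

For $u<t$,
$$\xi_u\xi_t'=b_{u+1}\cdots b_{t-1}\,(\zeta_u^+-b_uF\bar e_u^+)(b_t\zeta_t^+-F\bar e_t^+)'.$$
The blocks of $\Gamma=\mathbb E[\xi_{1:\ell}\xi_{1:\ell}'\mid\mathcal G]$ therefore satisfy, in Frobenius norm,
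$$\mathbb E\|\Gamma_{ut}\|_{\rm F}^2\le\mathbb E\Big[|\xi_u|^2|\xi_t|^2\prod_{u<l<t}\tanh^2\beta_l\Big].$$
The right side depends only on $t-u$. It tends to zero as $t-u\to\infty$, by Cauchy–Schwarz and Poincaré recurrence. Thus $\mathbb E\|\Gamma\|_{\rm F}^2=o(\ell^2)$, and
$$\mathbb E|\Pi\xi_{1:\ell}|^2=\mathbb E\operatorname{tr}(\Pi\Gamma)\le\sqrt{2n+m}\;\mathbb E\|\Gamma\|_{\rm F}=o(\ell).$$
This contradicts (21). $\square$

## 5. Stability analysis

Proposition 1 limits the duration of an excursion. The moments of the error then depend on how fast it can grow in the meantime.

**Theorem 1.** *Under A1–A3, the filter (2)–(4) satisfies $\sup_t\mathbb E|e_t|^\kappa<\infty$ for some $\kappa>0$. If $\varrho(A)\le1$, this holds for every $\kappa>0$. The same statements hold for $\|P_t\|$ and $\|\hat R_t\|$.*

**Proof.** First let $(A,C)$ be observable, and take $k$ from Proposition 1. Fix $t$. Let $\mathcal E_s$ be the event that $s$ is the last time in $[2,t]$ with $U_s\le k$, and let $\mathcal E_1$ be the event that there is no such time. The variable $U_1$ has an exponential tail. So Proposition 1 and the Markov property give $\mathbb P(\mathcal E_s)\le ce^{-\delta(t-s)}$ for some $\delta>0$. On $\mathcal E_s$ we have $U_s\le k+U_1$. By (11) and Cauchy–Schwarz,
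$$\mathbb EU_t^\kappa\le c_\kappa\sum_{L\ge0}\big((L+1)a_L\big)^\kappa e^{-\delta L/2}.$$
Since $a_L$ grows at most exponentially, the series converges for small $\kappa$. If $\varrho(A)\le1$, then $a_L$ grows polynomially and the series converges for all $\kappa$.

Now let $(A,C)$ be detectable, the case $C=0$ being trivial. The projection of the filter onto $\sum_i\mathcal V_i$ is the filter of an observable system, with the same $\nu_t$ and $\hat R_t$. These two sequences therefore have the asserted moments.

Choose $K_*$ such that $A_*=A-K_*C$ is Schur stable. In the frozen model, compare the KF with the predictor $x^*_{t+1}=A_*x_t^*+K_*C\hat x_t$. Its error is driven by $K_*Ce_t+w_t$. By (5) and Minkowski's inequality, for some $\vartheta<1$,
$$\|\tilde P_t\|^{1/2}\le c\sum_{u=0}^{t-1}\vartheta^{t-u}(1+\operatorname{tr}\hat R_u)^{1/2}.$$
Further, $|K_t\nu_t|\le c\|\tilde P_t\|^{1/2}|\nu_t|$ by (7), and
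$$\tilde e_{t+1}=A_*\tilde e_t+K_*(\nu_t-v_t)-AK_t\nu_t+w_t,\qquad e_t=\tilde e_t-K_t\nu_t.$$
Products and geometrically weighted sums preserve the property of having some bounded moment, and also that of having all moments bounded. The claims follow. $\square$

**Theorem 2.** *Let A1–A3 hold and let $\varrho(A)>1$.*

*(a) For all $Q$ and $R$, $\mathbb E|e_t|^\kappa$ grows exponentially if $\kappa$ is large enough.*

*(b) For every $\kappa>0$ and every $Q$, there is a diagonal $R>0$ for which $\mathbb E|e_t|^\kappa$ grows exponentially.*

**Proof.** *Step 1: a direction of growth.* Let $\mathcal U$ be the real invariant subspace of $A$ for the eigenvalues outside the unit circle. Let $\mathcal D$ be the set of sensors that do not vanish on $\mathcal U$. It is nonempty by A1. By the Jordan form, for $i\in\mathcal D$ the norms of $C_iA^t$ and of its restriction to $\mathcal U$ are both comparable to
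$$\phi_i(t)=(t+1)^{d_i}\lambda_i^t,\qquad \lambda_i>1.$$
These restrictions span a cyclic space, which has finitely many invariant subspaces. Choose $b\in\mathcal U$ that is not annihilated by any nonzero such subspace, for any $i\in\mathcal D$. The map $a\mapsto(aA^lb)_{0\le l<n}$ is then injective on each cyclic space, because its kernel is invariant. Hence
$$\max_{0\le l<n}|C_iA^{t+l}b|\ge\phi_i(t)/c,\qquad i\in\mathcal D. \tag{22}$$

*Step 2: preparing the filter.* Fix $t_0$ and $M$. Choose data with $\nu_t=0$ for $t<t_0$. By (6), $G_t\le\hat R_0$ at these times. By A1, $\tilde P_{t_0}$, and hence $\tilde P_{t_0+1}$, is bounded independently of $t_0$.

Take $\nu_*$ such that neither $\nu_*$ nor $G^{(0)}_{t_0}(H_{t_0}+G^{(0)}_{t_0})^{-1}\nu_*$ has a zero entry, and let $\nu_{t_0}$ be a growing multiple of $\nu_*$. All diagonal entries of $G^{(1)}_{t_0}$ tend to infinity. The same holds for later iterates, since $G(H_{t_0}+G)^{-1}\to I$. By continuity, there is a nonempty bounded open set of data $y_{1:t_0}$ on which
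$$\|\tilde P_{t_0+1}\|\le c,\qquad \hat R_{t_0}\ge MI.$$

Count time from $t_0+1$ from now on. Given the preceding data, $\tilde e_0$ is Gaussian. Its mean is bounded on the open set, and its covariance $P^*$ is the prediction covariance of the true KF. Consider the event that the data lie in the open set and $|\tilde e_0-Xb|\le1$. As $X\to\infty$, its probability is at least
$$\exp\big(-\tfrac12X^2b'(P^*)^{-1}b-o(X^2)\big). \tag{23}$$

*Step 3: recovery takes a time of order $X^2$.* In this step $c$ does not depend on $t_0$, $M$, $X$, or on $R_{ii}$ for $i\in\mathcal D$. Put $\chi_t=x_t-A^t(\tilde x_0+Xb)$, so that $|\chi_0|\le1$ and $\chi_{t+1}=A\chi_t+w_t$. With conditional probability tending to one as $X\to\infty$, we have for all $t\ge0$, $0\le l<n$ and $i\in\mathcal D$
$$\sum_{u=0}^t\Big(|w_u|^2+\sum_{j\notin\mathcal D}v_{u,j}^2\Big)\le X+ct,\qquad |C_iA^l\chi_t|+|v_{t,i}|\le\sqrt X\phi_i(t).$$
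The first bound follows from the strong law of large numbers. The second follows from the convergence of $\sum_u\lambda_i^{-u}|\xi_u|$. Work on this event, and put $\Lambda_t=\sum_{u=0}^tz_u$.

With $a_u=(C_iA^{t+l-u})'$, telescoping gives
$$\sum_{u=0}^ta_u'(\tilde P_u-P_u)a_u\le a_0'\tilde P_0a_0+\sum_{u=1}^ta_u'Q_0a_u\le c\phi_i(t)^2.$$
Since $C_iA^l(\hat x_t-A^t\tilde x_0)=\sum_ua_u'K_u\nu_u$, inequality (7) implies
$$|C_iA^le_t-XC_iA^{t+l}b|+|v_{t,i}|\le(\sqrt X+c\sqrt{\Lambda_t})\phi_i(t). \tag{24}$$

The same data are generated by the trajectory $x_t-XA^tb$ with measurement noise $v_t+XCA^tb$. Apply Lemma 2 to this trajectory with $g_u=(I+S_u)^{-1}\nu_u$, using the weights $G_u$ in (10) for the sensors in $\mathcal D$. This gives
$$\Lambda_t\le c\Big(X+t+\sum_{u=0}^t\sum_{i\in\mathcal D}\frac{X^2\phi_i(u)^2}{G_{u,i}}\Big). \tag{25}$$

Suppose that $\Lambda_{t-1}\le\epsilon X^2$, where $\epsilon$ is small and fixed and $X$ is large. Recall that $\varepsilon_{u,i}=C_ie_u+v_{u,i}$. By (22) and (24), any $n$ consecutive times in $[0,t-1]$ include a time $u$ with $|\varepsilon_{u,i}|\ge X\phi_i(u)/c$. By (5), $G_{u,i}\ge X^2\phi_i(u)^2/c$ for $n\le u\le t$. For $u<n$ we have $G_{u,i}\ge M/c$. So (25) yields
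$$\Lambda_t\le c(X+t+X^2/M).$$
Fix $M$ large and $\epsilon'>0$ small. By induction, $\Lambda_t\le\epsilon X^2$ for all $t\le\epsilon'X^2$. At all these times, (22) and (24) give $|e_t|\ge\lambda_i^t$.

*Step 4: the moments.* Take $X^2=t/\epsilon'$. By (23),
$$\liminf_{t\to\infty}\frac1t\log\mathbb E|e_t|^\kappa\ge\kappa\log\lambda_i-\frac{b'(P^*)^{-1}b}{2\epsilon'}.$$
This proves (a).

For (b), let $R$ be diagonal, with entries $\sigma^2$ on $\mathcal D$ and $1$ elsewhere. Iterate the information form of the true KF backwards, using $(Aa)'(APA'+Q)^{-1}Aa\le a'P^{-1}a$. With inverse powers of $A$ taken on $\mathcal U$, this gives
$$b'(P^*)^{-1}b\le|Q^{-1/2}A^{-t_0}b|^2+\sigma^{-2}\sum_{l\ge1}|CA^{-l}b|^2.$$
The right side tends to zero as $t_0,\sigma\to\infty$, while $\epsilon'$ is unchanged. $\square$

**Corollary 1.** *Under A1–A3, the following are equivalent for the filter (2)–(4):*

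1. *$\varrho(A)\le1$.*
2. *The error is bounded in mean square for all $Q,R>0$.*
3. *The error is bounded in mean square for $Q=Q_0$ and all diagonal $R>0$.*

Condition 1 holds for the constant-velocity tracking model of Dong et al. (2021), and for constant-acceleration and known-rate turn models.

**Remark 1.** Theorem 1 has no analogue for arbitrary bounded disturbances. Let $A=C=1$, $\hat x_0=0$ and $y_t=x_t=Dt$. The arguments for (24) and (25) give $\hat x_t^2\le ct\Lambda_t$ and $\Lambda_t\le c\sum_{u\le t}y_u^2/G_u$. As long as $|\hat x_u|\le Du/2$ for $u<t$, (5) gives $\Lambda_t\le c(t+D^2/\hat R_0)$. If $\hat R_0$ and $D$ are large, induction yields $|e_t|\ge Dt/2$ for all $t$.

## 6. Other variational Bayes filters

The mechanism of Theorem 2 also affects later VB filters. In particular, the constraint on the measurement covariance cannot be dropped from the stability theorem of Dong et al. (2021).

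**Proposition 2.** *Let A2 hold with $n=m=1$, $C=1$ and $|A|>1$. Fix any tuning with forgetting factor in $(0,1)$. The mean square error grows exponentially in the following cases.*

*(a) For the filter of Huang et al. (2018), if $Q$ is large enough.*

*(b) For the VB MHE filter, with process variance constrained to a compact interval in $(0,\infty)$ and measurement variance unconstrained and computed in closed form, if $Q$ is arbitrary and $R$ is large enough.*

**Proof.** Choose a time origin as specified below, and let $\mu$ be the filter's prediction of the state there. As in the proof of Theorem 2, the event
$$|A^{-t}x_t-\mu-X|+|A^{-t}v_t|\le X/4\quad\text{for all }t\ge0$$
has probability at least $\exp(-X^2/(2P^*)-o(X^2))$. It suffices to show that on this event the scaled estimate $A^{-t}\hat x_t$ stays within $X/4$ of $\mu$ for $t\le\epsilon X^2$, with $\epsilon$ independent of $P^*$, and then to make $P^*$ large. While the estimate stays there, the newest innovation is of exact order $X|A|^t$.

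(a) Put the origin at the first measurement, so that $P^*\ge Q$. At each time the filter starts from $u=0$, $\pi=\tilde P_t$ and repeats $N$ times
$$p=\frac{\tau\tilde P_t+\pi+u^2}{\tau+1},\quad G=(1-\gamma_t)\hat R_{t-1}+\gamma_t\big((\nu_t-u)^2+\pi\big),\quad u=\frac{p\nu_t}{p+G},\quad \pi=\frac{pG}{p+G},$$
where $\tau>0$ is a tuning parameter. It returns $\hat x_t=\tilde x_t+u$, $P_t=\pi$ and $\hat R_t=G$.

Put $\delta=\tilde P_t/\nu_t^2$ and $c_1=8/\inf_t\gamma_t$. For small $\delta$, induction over the iterations gives
$$|u|\le c_1\delta|\nu_t|,\qquad \pi\le(1+c_1^2\delta/\tau)\tilde P_t.$$
While $A^{-2t}\tilde P_t$ is bounded, $\delta\le c/X^2$. One step then multiplies $A^{-2t}\tilde P_t$ by at most $1+c/X^2$ and adds a summable term. It moves the scaled estimate by at most $c/X$. Both bounds therefore persist for $\epsilon X^2$ steps.

(b) Let $\nu$ be the vector of the $T$ window measurements minus their open-loop predictions from the arrival mean. Let $\Gamma$ be the prior covariance of the corresponding states. An iteration with measurement precision $\Psi$ gives the residual vector $\varepsilon=(I+\Psi\Gamma)^{-1}\nu$.

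The new precision is $s_t/V_t$. Here the degrees of freedom $s_t\ge\rho s_{t-1}+T$ are bounded. The scale $V_t$ is the sum of $\rho V_{t-1}$, $|\varepsilon|^2$ and $T$ smoothed variances, each at most $\Psi^{-1}$. The arrival mean is then advanced by a KF step with $\hat R_t=V_t/(s_t-2)$.

With zero innovations, $\Psi^{-1}$ does not increase, so the arrival covariance stays bounded. Put the origin after a long stretch of nearly zero innovations. As in Step 4 of Theorem 2, $P^*$ is arbitrarily large if the stretch is long and $R$ is large.

After the origin, $\|\Gamma\|\le cA^{2t}$. The first iteration gives $\Psi=O(X^{-2})$, with a constant that may depend on the origin, so the first arrival correction is $o(1)$. Whenever $\Psi\le A^{-2t}$, we have $|\varepsilon|\ge X|A|^t/c$, and the next precision is at most $cX^{-2}A^{-2t}$. For large $X$ this bound propagates. Later arrival gains are thus at most $c/X^2$, and the scaled arrival mean moves by at most $c/X$ per step. For $t\ge2$, the output differs from its open-loop prediction by at most $\|\Psi\Gamma\||\nu|\le c|A|^t/X$. $\square$

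## 7. Conclusions

For detectable time-invariant systems with nondegenerate Gaussian noises, the Särkkä–Nummenmaa filter with any tuning satisfying A3 has been shown to be bounded in probability without constraints on its variance estimates. It is mean-square stable for all noise covariances exactly when $\varrho(A)\le1$.

The proof of Proposition 1 uses compactness and gives no explicit constants. It also uses the diagonal covariance estimate and the one-step update. Whether Theorem 1 extends to full inverse Wishart factors, to adapted process covariances or to overlapping windows remains open.
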